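# An inverse-square law for local indistinguishability of quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical distribution with long-range conditional mutual information (CMI) has a globally distinct partner with identical local marginals. Kumar *et al.* used this fact to show that such distributions are hard to learn from spatially local statistical queries. We determine how much of it survives for quantum states. On a chain $ABC$ with $A$ of bounded dimension, every pure or mixed state with $I(A:C|B)$ bounded away from zero has a globally distinguishable partner whose marginals on $l$ consecutive sites agree with its own to accuracy $O((l/|B|)^2)$. The constants do not depend on the dimensions of $B$ and $C$. We construct qubit states for which this accuracy cannot be improved by more than a constant factor. Long-range CMI therefore obstructs spatially local queries down to an inverse-square tolerance, and in general no further. We also construct quantum states, inverse-polynomially close to the parity distribution with ancillas attached, whose global charge is certified by nearest-neighbor marginals at inverse-polynomial accuracy.

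---

*Introduction.—* A learner that sees a many-body state only through local expectation values cannot separate it from another state with the same marginals. Kumar, Zou, Negari, Melko and Hsieh [1] built a theory of unlearnable phases on this observation. They call two states locally indistinguishable (LI) if they are far apart globally while their local marginals agree to superpolynomial accuracy, and they identify CMI as a source of such pairs. If a classical distribution $p$ on a chain $ABC$ has $I(A:C|B)$ of order one, with $A$ of bounded size, then $p_{AB}\,p_{C|B}$ is far from $p$ and has the same marginal on every interval of length $|B|$. They leave the extension of their formalism to quantum states for future work.

The classical construction copies the configuration of $B$, and it has no exact quantum counterpart. Already on three qubits, a generic pure state is fixed by its marginals on $AB$ and $BC$ [2,3]. That fact does not address the regime relevant to learning, where the query length $l$ is much smaller than the buffer and a small error is allowed. An error exponentially small in $|B|/l$ would preserve the hardness result of Ref. [1]. An error of order $l/|B|$ would say little, since even a pure product state has such a partner, obtained by flipping one spin at a random position.

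In this work, we show that the optimal error is of order $(l/|B|)^2$. The upper bound holds for every finite-dimensional state with long-range CMI and $A$ of bounded dimension. It assumes no symmetry, parent Hamiltonian or preparation circuit. The matching example is a critical Ising chain whose two end fields are weakened. It has long-range CMI and can be learned from $O(n)$ nearest-neighbor queries of inverse-polynomial tolerance. Thus the superpolynomial hardness that Ref. [1] derives from long-range CMI does not extend to quantum states.

Several earlier works are close to ours. That *small* CMI allows a quantum state to be reconstructed from its marginals was shown in Ref. [4], and approximate Markovianity is also used to learn the trivial mixed-state phase in Ref. [5]. We study the opposite implication. For pure states, our upper bound is close to what one obtains by combining Hamiltonian witnesses [6] with the exponential clustering theorem [7], whose analyticity argument we reuse. The main new step makes that argument apply to an arbitrary mixed state, which need not be near the ground state of the relevant Hamiltonian. Our witness is the fidelity correlator of strong-to-weak spontaneous symmetry breaking (SWSSB) [8], in its local form [9]. It is known that SWSSB implies long-range CMI [8,9]. We need a converse for general observables, which we obtain by the method of Jenčová [10]. Our two examples adapt weakly coupled end spins [11] and weighted Feynman–Kitaev clocks [12,13]. To our knowledge, the optimal accuracy of a quantum LI partner had not been determined.

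*Local statistical queries.—* For two states on a chain, let

$$
\delta_l(\rho,\sigma)=\max_{I}\|\rho_I-\sigma_I\|_1 ,
$$

where $I$ ranges over intervals of $l$ sites. A spatially local statistical query (SQ) is an observable $\phi$ with $\|\phi\|\le1$, supported on one such interval. An oracle of tolerance $\tau$ may return any number within $\tau$ of $\operatorname{tr}\rho\phi$. This is the $s$-local model of Ref. [1] with quantum observables as queries [14].

If $\delta_l(\rho,\sigma)\le\tau$, the same answers are valid for both states. No algorithm can then learn both to error below $\|\rho-\sigma\|_1/2$ with success probability above $1/2$, however many queries it makes. All logarithms below are natural.

*Hardness of learning long-range CMI states.—* Let $A,B,C$ be consecutive intervals covering the chain, and let $d=\dim A$. Our main result has two parts.

*(a) Every state with long-range CMI has an approximate partner.* If $I(A:C|B)_\rho\ge\varepsilon>0$ and $l\le|B|$, there is a state $\sigma$ with

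$$
\|\rho-\sigma\|_1\ge c_1,\qquad \delta_l(\rho,\sigma)\le c_2\left(\frac{l}{|B|}\right)^2. \tag{1}
$$

Here $1/c_1$ and $c_2$ are bounded by polynomials in $d/\varepsilon$ and depend on nothing else (Corollary 4).

*(b) The accuracy is optimal.* For all $2\le l<n$ there is a pure state $\psi$ of $n$ qubits with $I(A:C|B)\ge3/8$, where $A$ and $C$ are the end qubits, such that every state $\sigma$ obeys

$$
1-\langle\psi|\sigma|\psi\rangle\le1920\,(n/l)^2\,\delta_l(\psi,\sigma) \tag{2}
$$

(Theorem 6).

The proof of (a) uses the fidelity correlator of a Hermitian operator $x$ on $A$,

$$
f_x(\rho)=\|\sqrt\rho\,x\sqrt\rho\|_1 .
$$

It measures how well an environment purifying $\rho$ can predict $x$. Likewise, $f_x(\rho_{AB})$ measures how well the environment does when it also holds $C$. Long-range CMI forces a gap between the two for some $x$. We construct a partner in which the environment does nearly as well without $C$.

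By duality, it suffices to hand this information to the environment at energy cost $O((l/|B|)^2)$, for each local Hamiltonian whose terms have total norm one. Under such a Hamiltonian, a signal needs a time of order $(|B|/l)^2$ to cross $B$. We can therefore measure the right side slowly, and a slow measurement costs little energy. The difficulty is that the correlation with $x$ may oscillate away during the measurement. We prevent this by first cooling the right side while fixing the marginal on the left. For a suitable cut, the cooled state is close to the bottom of the spectrum of a modified Hamiltonian, and this keeps the correlation nearly constant in time.

*A learnable state with long-range CMI.—* For $l=2$, the state in (b) is the ground state of

$$
H=-\sum_{j=1}^{n-1}X_{j-1}X_j-\sum_{j=1}^{n-2}Z_j-\frac{Z_0+Z_{n-1}}{8\sqrt n}.
$$

Its end spins are strongly correlated, yet its gap is at least of order $1/n$. A learner can query all two-qubit Pauli operators on every bond and output any state consistent with the answers. By Eq. (2), the output has infidelity $O(n^2\tau)$. In particular, $\psi$ has no LI partner in the sense of Ref. [1].

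The same holds for $U\psi$, where $U$ is any constant-depth circuit of nearest-neighbor unitaries, once the queries and the regions $A,C$ are enlarged by the light cone. An entire finite-depth unitary orbit thus has long-range CMI and is easy to learn. As in Ref. [1], "easy" refers to the number of queries and their tolerance.

*Learning a global charge.—* The basic unlearnable state of Ref. [1] is the uniform mixture of even-parity strings, whose charge $P=\prod_jZ_j$ is locally invisible. Our construction gives a quantum version of this obstruction. Suppose that a Hermitian unitary $x$ on $A$ anticommutes with $P$ and that $f_x(\rho_{AB})=f$. For every fixed $0<\zeta<f$, there is a partner with $\delta_l=O((l/|B|)^2)$ and

$$
(\operatorname{tr}\sigma P)^2\le1-(f-\zeta)^2
$$

(Corollary 5). Queries of larger tolerance cannot certify that the charge is sharp.

At smaller tolerance they can, even very near the parity distribution. We attach one delocalized pointer that carries the running parity of the string. The resulting state is within $2/\sqrt n$ of the parity distribution tensored with a product state. Yet any state whose nearest-neighbor marginals agree with it to accuracy $\delta$ has odd parity with probability at most $24n^4\delta$ (Theorem 7). This effect requires coherence. For a classical distribution $p$ equally close to the parity distribution, $p_{AB}\,p_{C|B}$ has exactly the same local marginals and a nearly unbiased charge.

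*Discussions.—* Long-range CMI makes a quantum state quadratically harder to pin down locally than a pure product state, and in general nothing stronger follows from it. Superpolynomial hardness needs further structure, such as the shallow-channel connection to a classical fixed point used in Ref. [1] for SWSSB phases. That result is unaffected by our examples.

Part (a) also holds for concentric partitions in any spatial dimension, but we prove optimality only on the chain. We have not optimized the dependence on $\varepsilon$ and $d$, or the exponent in the pointer example. We also do not show that our partner has small CMI, as the classical partner does. Whether one can achieve $S(A|BC)_\sigma\approx S(A|B)_\rho$ at inverse-square accuracy remains open. It would require passing several noncommuting observables to the environment at once.

---

## Appendix A: Long-range CMI and the fidelity correlator

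Let $\omega$ be a state on a system containing $A$, and let $\psi$ purify it with reference $R$. Tracing the system out of $x|\psi\rangle\langle\psi|$ gives $(\sqrt\omega\,x\sqrt\omega)^T$, up to an isometry. Hence

$$
f_x(\omega)=\max\{\langle\psi|xM|\psi\rangle:\ M=M^\dagger\text{ acts on }R,\ \|M\|\le1\}. \tag{A1}
$$

For $\|x\|\le1$ we use four properties.

1. In any extension of $\omega$ to a system $E$, every Hermitian contraction $M$ on $E$ satisfies $\langle xM\rangle\le f_x(\omega)$. To see this, purify the extension.
2. Tracing out a subsystem disjoint from $A$ cannot decrease $f_x$, since that subsystem joins the reference.
3. $f_x$ is concave. Apply property 1 to a mixture of purifications with a classical flag.
4. $|f_x(\omega)-f_x(\omega')|\le2\|\sqrt\omega-\sqrt{\omega'}\|_2\le2\|\omega-\omega'\|_1^{1/2}$, by the Hölder and Powers–Størmer inequalities.

We also need three published results.

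*Integral formula* [15]. For states $\alpha,\beta$,

$$
D(\alpha\|\beta)=\int_1^\infty\left[\frac{\operatorname{tr}(\alpha-\gamma\beta)_+}{\gamma}+\frac{\operatorname{tr}(\beta-\gamma\alpha)_+}{\gamma^2}\right]d\gamma. \tag{A2}
$$

*Universal recovery* [16]. For each state $\beta_{CR}$ there is a channel $\mathcal R:R\to CR$ such that every state $\alpha_{CR}$ supported within the support of $\beta_{CR}$ satisfies

$$
D(\alpha_{CR}\|\beta_{CR})-D(\alpha_R\|\beta_R)\ge-2\log F(\alpha_{CR},\mathcal R(\alpha_R)), \tag{A3}
$$

where $F(\alpha,\alpha')=\|\sqrt\alpha\sqrt{\alpha'}\|_1$.

*Continuity* [17]. If $\frac12\|\omega_{AE}-\omega'_{AE}\|_1=t$, then

$$
|S(A|E)_\omega-S(A|E)_{\omega'}|\le2t\log d+(1+t)\,h\!\left(\tfrac t{1+t}\right)\le2\sqrt t\,\log(2d). \tag{A4}
$$

Here $h$ is the binary entropy, and the last step uses $h(q)\le2\log2\,\sqrt{q(1-q)}$.

**Lemma 1.** *Let $\rho$ be a state on $ABC$ with $\dim A=d$. Let $g$ be the maximum of $f_x(\rho_{AB})-f_x(\rho)$ over Hermitian contractions $x$ on $A$. Then*

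$$
I(A:C|B)_\rho\le6d\log(2d)\,g^{1/4}.
$$

*Proof.* Let $\psi$ purify $\rho$ with reference $R$. For $E\in\{R,CR\}$, let $\psi_E[x]$ be the partial trace of $x|\psi\rangle\langle\psi|$ onto $E$. By Eq. (A1), every Hermitian $x$ on $A$ satisfies

$$
\|\psi_{CR}[x]\|_1-\|\psi_R[x]\|_1\le g\|x\|. \tag{A5}
$$

Fix a rank-one projector $\Pi$ on $A$, and put $y=(1+\Pi)/(1+\operatorname{tr}\rho\Pi)$. Then $\frac12\le y\le2$, and $\alpha_E=\psi_E[y]$ and $\beta_E=\psi_E[1]$ are states with the same support.

The operators in Eq. (A2) are $\psi_E[y-\gamma]$ and $\psi_E[1-\gamma y]$. Their positive parts vanish for $\gamma\ge2$. For $1\le\gamma\le2$, both $y-\gamma$ and $1-\gamma y$ have norm at most $3$. Now $\operatorname{tr}Z_+=\frac12(\|Z\|_1+\operatorname{tr}Z)$, and the traces do not depend on $E$. Equation (A5) therefore gives

$$
D(\alpha_{CR}\|\beta_{CR})-D(\alpha_R\|\beta_R)\le3g .
$$

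By Eq. (A3) and the Fuchs–van de Graaf inequality, $\|\alpha_{CR}-\mathcal R(\alpha_R)\|_1\le2\sqrt{3g}$. The channel $\mathcal R$ does not depend on $\Pi$, and it recovers $\beta_{CR}$ exactly. Thus the operator $\Gamma=\psi_{ACR}-\mathcal R(\psi_{AR})$ satisfies

$$
\operatorname{tr}_A\Gamma=0,\qquad\|\operatorname{tr}_A(\Pi\Gamma)\|_1\le4\sqrt{3g}\le7\sqrt g .
$$

By polarization, each off-diagonal matrix unit on $A$ is a combination of four rank-one projectors with coefficients of modulus $1/2$. Summing over the $d^2$ blocks of $\Gamma$ gives $\|\Gamma\|_1\le14d^2\sqrt g$.

Finally, purity, data processing and Eq. (A4) give

$$
\begin{aligned}
I(A:C|B)_\rho&=S(A|R)_\psi-S(A|CR)_\psi\\
&\le S(A|CR)_{\mathcal R(\psi_{AR})}-S(A|CR)_\psi\le2\sqrt7\,d\log(2d)\,g^{1/4}.\qquad\square
\end{aligned}
$$

## Appendix B: Construction of the partner

We consider a chain of parties $S_0,\dots,S_m$ of arbitrary finite dimensions, with $A=S_0$, $B=S_1\cdots S_{m-1}$ and $C=S_m$. Define

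$$
\Delta(\rho,\sigma)=\max_{1\le j\le m}\|\rho_{S_{j-1}S_j}-\sigma_{S_{j-1}S_j}\|_1 .
$$

Call $H=\sum_{j=1}^mh_j$ *admissible* if each $h_j$ is Hermitian, acts on $S_{j-1}S_j$, and $\sum_j\|h_j\|\le1$. By norm duality,

$$
\Delta(\rho,\sigma)=\max_{H\text{ admissible}}\operatorname{tr}H(\sigma-\rho). \tag{B1}
$$

### 1. Light cone of an admissible Hamiltonian

The following is the Lieb–Robinson iteration, keeping track of the individual couplings [18].

**Lemma 2.** *Let $H$ be admissible and $1\le q\le p\le m$. Put $r=p-q+1$ and $T=r^2/(2e)$. Let $M$ be a contraction on $S_p\cdots S_m$ and a reference $R$, and define*

$$
M_t=e^{iH_>t}Me^{-iH_>t},\qquad H_>=\sum_{j>q}h_j .
$$

*Then $M_t$ acts on $S_q\cdots S_mR$, and*

$$
\left|\int_0^t\|[h_q,M_{t'}]\|\,dt'\right|\le(|t|/T)^r .
$$

*Proof.* The support statement is immediate, and by symmetry we may take $t\ge0$. For $q\le j\le p$, let $C_j(t)$ be the supremum of $\|[z,M_t]\|$ over contractions $z$ on $S_0\cdots S_j$. Then $C_p\le2$.

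For $j<p$, put $H_0=H_>-h_{j+1}$ and $z_{t'}=e^{iH_0(t'-t)}ze^{-iH_0(t'-t)}$. This operator stays on $S_0\cdots S_j$. The commutator $\Phi(t')=[z_{t'},M_{t'}]$ vanishes at $t'=0$ and obeys

$$
\Phi'=i[H_0,\Phi]+i\,[z_{t'},[h_{j+1},M_{t'}]] .
$$

The first term generates a norm-preserving evolution, so $C_j(t)\le2\|h_{j+1}\|\int_0^tC_{j+1}$. Iterating, and using $\|[h_q,M_t]\|\le\|h_q\|C_q(t)$, we obtain

$$
\int_0^t\|[h_q,M_{t'}]\|\,dt'\le\frac{t^r}{r!}\prod_{j=q}^p2\|h_j\| .
$$

The product is at most $(2/r)^r$ by the arithmetic–geometric mean inequality, and $r!\ge(r/e)^r$. $\square$

### 2. Passing one observable to the environment

**Theorem 3.** *Let $\rho$ be any state on $S_0\cdots S_m$, let $x$ be a Hermitian contraction on $S_0$, and let $0<\eta<1$. There is a state $\sigma$ with*

$$
f_x(\sigma)\ge f_x(\rho_{AB})-11\eta,\qquad\Delta(\rho,\sigma)\le\frac{44}{\eta^{10}m^2}.
$$

*Proof.* Write $f=f_x(\rho_{AB})$.

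**Step 1: reduction to an energy estimate.** The set $\mathcal K=\{\sigma:f_x(\sigma)\ge f-11\eta\}$ is compact and convex by properties 3 and 4. It contains $\rho_{AB}\otimes\rho_C$. By Eq. (B1) and the minimax theorem, it suffices to find, for each admissible $H$, a state $\sigma\in\mathcal K$ with

$$
\operatorname{tr}H\sigma\le\operatorname{tr}H\rho+44\,\eta^{-10}m^{-2}. \tag{B2}
$$

Fix $H$, and let $\mathcal E=\operatorname{tr}H\rho-\lambda_{\min}(H)$. Set

$$
J=\lceil\eta^{-7/2}\rceil,\qquad k=\left\lfloor\frac{m-1}{J}\right\rfloor,\qquad r=k+1\ge\frac mJ,\qquad T=\frac{r^2}{2e}.
$$

**Step 2: cooling the right side.** For $0\le i\le J$, let $p_i=m-ik\ge1$. Let $e_i$ be the least energy of a state that agrees with $\rho$ on $S_0\cdots S_{p_i-1}$. Then

$$
\operatorname{tr}H\rho\ge e_0\ge e_1\ge\dots\ge e_J\ge\lambda_{\min}(H),
$$

so $e_i-e_{i+1}\le\mathcal E/J$ for some $i<J$. Put $p=p_i$ and $q=p_{i+1}$. Let $\omega$ attain $e_i$, and let $\psi$ purify $\omega$ with reference $R$. Below, $\langle\cdot\rangle$ denotes the expectation in $\psi$.

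The vector $\psi$ also purifies the marginal of $\rho$ on $S_0\cdots S_{p-1}$. By Eq. (A1) and property 2, there is a Hermitian contraction $M$ on $S_p\cdots S_mR$ with

$$
\langle xM\rangle\ge f. \tag{B3}
$$

Now impose the constraint that defines $e_{i+1}$ with a Hermitian Lagrange multiplier $Y$ on $S_0\cdots S_{q-1}$. Since the set of states is compact, the minimax theorem gives

$$
e_{i+1}=\sup_Y\big[\lambda_{\min}(H-Y)+\operatorname{tr}\rho Y\big].
$$

Choose $Y$ within $1/T$ of the supremum, and shift it by a scalar so that $G=H-Y$ has least eigenvalue zero. The states $\omega$ and $\rho$ agree on the support of $Y$. Therefore

$$
G\ge0,\qquad\langle G\rangle=e_i-\operatorname{tr}\rho Y\le\kappa:=\frac{\mathcal E}{J}+\frac1T. \tag{B4}
$$

No bound on $\|Y\|$ will be needed.

**Step 3: time averaging preserves the correlation.** Take $M_t$ from Lemma 2, and define

$$
v(t)=\langle xM_t\rangle,\qquad u(t)=\langle x\,e^{iGt}M\rangle .
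$$

The function $v$ is real, because $x$ and $M_t$ are Hermitian and have disjoint supports.

The operator $G-h_q$ is the sum of $H_>$ and an operator on $S_0\cdots S_{q-1}$, so it evolves $M$ into $M_t$. Duhamel's formula and Lemma 2 give

$$
\|e^{iGt}Me^{-iGt}-M_t\|\le\min\{2,(|t|/T)^r\}\le2\sqrt{|t|/T}.
$$

By Eq. (B4), $\|(e^{-iGt}-1)\psi\|^2=\langle2-2\cos Gt\rangle\le2\kappa|t|$. With $\theta=\kappa+1/T$, it follows that for all real $t$,

$$
|\operatorname{Im}u(t)|\le|u(t)-v(t)|\le2\sqrt{|t|/T}+\sqrt{2\kappa|t|}\le\sqrt{6\theta|t|}. \tag{B5}
$$

Let $s=\eta^2/\theta$, and let $w(t)=s/[\pi(t^2+s^2)]$ be the Poisson kernel. For $\lambda\ge0$ we have the elementary integrals over $\mathbb R$

$$
\int w\,e^{i\lambda t}dt=e^{-\lambda s},\qquad\int w\,\frac st\sin\lambda t\,dt=1-e^{-\lambda s},\qquad\int w\,\Big|\frac ts\Big|^{\pm1/2}dt=\sqrt2 .
$$

Since $G\ge0$, the function $u$ is a finite sum $\sum_{\lambda\ge0}c_\lambda e^{i\lambda t}$. Applying the first two integrals term by term gives

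$$
\operatorname{Re}u(0)-\operatorname{Re}\int wu\,dt=\int w\,\frac st\,\frac{\operatorname{Im}u(t)-\operatorname{Im}u(-t)}2\,dt .
$$

By Eq. (B5) and the third integral, the right side has modulus at most $\sqrt{12\theta s}$. Replacing $\int wu$ by $\int wv$ costs at most another $\sqrt{12\theta s}$. Restricting the latter integral to $|t|\le T$ costs at most $\int w\sqrt{|t|/T}\,dt\le\sqrt{2\theta s}$.

Now $u(0)=\langle xM\rangle$ and $2\sqrt{12}+\sqrt2<9$. Hence, by Eq. (B3), the Hermitian contraction $\widetilde M=\int_{-T}^Tw(t)M_t\,dt$ satisfies

$$
\langle x\widetilde M\rangle\ge f-9\sqrt{\theta s}=f-9\eta. \tag{B6}
$$

**Step 4: the averaged observable is cheap to measure.** Only $H_>$ and $h_q$ contribute to $[H,\widetilde M]$. Integration by parts, including the boundary terms, gives $\|[H_>,\widetilde M]\|\le2w(0)$. Lemma 2 at $t=\pm T$ gives $\|[h_q,\widetilde M]\|\le2w(0)$. Thus $\|[H,\widetilde M]\|\le4/(\pi s)$.

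Measure $\psi$ with the Kraus operators

$$
K_\pm=\sqrt{\tfrac12\big(1\pm(1-\eta)\widetilde M\big)} .
$$

Let $\sigma_1$ be the resulting state of the chain, with $R$ and the outcome discarded. The operators $K_\pm$ commute with $x$, so the correlation of $x$ with the outcome $\pm1$ is $(1-\eta)\langle x\widetilde M\rangle$. Property 1 and Eq. (B6) give

$$
f_x(\sigma_1)\ge f-10\eta. \tag{B7}
$$

For $\|a\|<1$, the binomial series gives $\|[H,\sqrt{1+a}]\|\le\|[H,a]\|/(2\sqrt{1-\|a\|})$. Since $\sum_\pm K_\pm HK_\pm-H=\sum_\pm K_\pm[H,K_\pm]$, we find

$$
\operatorname{tr}H\sigma_1\le e_i+\frac{4}{\pi s\sqrt{2\eta}}\le\operatorname{tr}H\rho+\eta^{-5/2}\left(\frac{\mathcal E}{J}+\frac2T\right). \tag{B8}
$$

**Step 5: removing the dependence on $\mathcal E$.** Let $\sigma_0$ be a ground state of $H$, and set $\sigma=(1-\eta)\sigma_1+\eta\sigma_0$. By concavity and Eq. (B7), $\sigma\in\mathcal K$. Equation (B8) and $J\ge\eta^{-7/2}$ give

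$$
\operatorname{tr}H(\sigma-\rho)\le\frac{\eta^{-5/2}\mathcal E}{J}-\eta\mathcal E+\frac{2\eta^{-5/2}}T\le\frac{4e\,\eta^{-5/2}J^2}{m^2}.
$$

Since $J\le2\eta^{-7/2}$ and $16e<44$, this proves Eq. (B2). $\square$

### 3. Consequences for spin chains

Given $l\le|B|$, cut $B$ into $m-1=\lfloor|B|/l\rfloor$ intervals of length at least $l$. Every interval of $l$ sites then lies within two consecutive parties, so $\delta_l\le\Delta$. Also, $m>|B|/l$.

**Corollary 4.** *Let $\dim A=d$, $I(A:C|B)_\rho\ge\varepsilon>0$ and $l\le|B|$. Put $g_0=[\varepsilon/(6d\log2d)]^4$. Then Eq. (1) holds for some state $\sigma$, with $c_1=g_0^2/16$ and $c_2=44\,(22/g_0)^{10}$.*

*Proof.* Lemma 1 gives a Hermitian contraction $x$ with $f_x(\rho_{AB})\ge f_x(\rho)+g_0$. Theorem 3 with $\eta=g_0/22$ gives a state $\sigma$ with the stated local error and $f_x(\sigma)\ge f_x(\rho)+g_0/2$. By property 4, $\|\rho-\sigma\|_1\ge g_0^2/16$. $\square$

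**Corollary 5.** *Let $P$ be a Hermitian unitary, and let $x$ be a Hermitian unitary on $A$ with $xP=-Px$. For $l\le|B|$ and $0<\zeta<f_x(\rho_{AB})$, there is a state $\sigma$ with*

$$
\delta_l(\rho,\sigma)\le44\,(11/\zeta)^{10}(l/|B|)^2,\qquad(\operatorname{tr}\sigma P)^2\le1-\big(f_x(\rho_{AB})-\zeta\big)^2 .
$$

*Proof.* Apply Theorem 3 with $\eta=\zeta/11$. For unitary $x$ we have $f_x(\sigma)=F(\sigma,x\sigma x)$. Conjugation by $x$ exchanges the two outcomes of a measurement of $P$, and measurement cannot decrease fidelity. Hence $f_x(\sigma)\le\sqrt{1-(\operatorname{tr}\sigma P)^2}$. $\square$

Theorem 3 does not involve the dimensions of the parties. Both corollaries therefore extend to concentric partitions in any spatial dimension. One cuts $B$ into shells of width at least $l$, replaces $|B|$ by the width of the buffer, and replaces intervals by sets of diameter less than $l$.

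## Appendix C: Optimality of the inverse-square law

**Theorem 6.** *For all $2\le l<n$ there is a pure state $\psi$ of $n$ qubits with $I(A:C|B)\ge3/8$, where $A$ and $C$ are the end qubits, such that Eq. (2) holds for every state $\sigma$.*

*Proof.* Let $m=\lceil(n-1)/(l-1)\rceil$ and $N=m+1\le4n/l$. Choose $N$ active qubits, including both ends, so that consecutive ones are at distance at most $l-1$. Label them $0,\dots,m$. The remaining qubits are set to $|0\rangle$. The active qubits are placed in the ground state of

$$
H=-\sum_{j=1}^mX_{j-1}X_j-\sum_{j=0}^mg_jZ_j ,
$$

where $g_0=g_m=g:=1/(8\sqrt N)$ and $g_j=1$ otherwise.

**Diagonalization.** Introduce the Majorana operators $a_j=Z_0\cdots Z_{j-1}X_j$ and $b_j=Z_0\cdots Z_{j-1}Y_j$. Then $H=i\sum_{j,k}W_{jk}a_jb_k$, where the nonzero entries of $W$ are $W_{jj}=g_j$ and $W_{j,j-1}=-1$.

Take a real singular value decomposition $W=\sum_\alpha s_\alpha u_\alpha v_\alpha^T$. It expresses $H$ as $\sum_\alpha s_\alpha\,i(u_\alpha\cdot a)(v_\alpha\cdot b)$, a weighted sum of $N$ independent commuting operators with eigenvalues $\pm1$. Since $W$ is invertible, the ground state is unique. The gap is $2/\|W^{-1}\|$, and

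$$
\langle ia_jb_k\rangle=-O_{jk},\qquad O=\sum_\alpha u_\alpha v_\alpha^T .
$$

**Gap.** The matrix $W^{-1}$ is lower triangular, with $(W^{-1})_{kj}=\prod_{i=j}^kg_i^{-1}$ for $k\ge j$. In terms of the standard basis vectors $\mathbf e_j$,

$$
g^2W^{-1}=\mathbf e_m\mathbf e_0^T+E .
$$

At most $2N$ entries of $E$ equal $g$, and the others are $g^2$ or $0$. The Frobenius norm then gives $\|E\|^2\le2Ng^2+N^2g^4<1/16$. Hence $\|W^{-1}\|\le80N$, and the gap is at least $1/(40N)$.

**End-to-end correlation.** The matrix $OW^{-1}=\sum_\alpha s_\alpha^{-1}u_\alpha u_\alpha^T$ is symmetric. Therefore

$$
(O\mathbf e_m)\mathbf e_0^T-\mathbf e_0(O\mathbf e_m)^T=(OE)^T-OE .
$$

Applying both sides to $\mathbf e_0$ gives $\|O\mathbf e_m-O_{0m}\mathbf e_0\|\le1/2$. Since $O\mathbf e_m$ is a unit vector, $O_{0m}^2\ge3/4$.

The unique ground state is an eigenvector of $P=\prod_jZ_j$, and $ia_0b_mP=-X_0X_m$. Thus $\langle X_0\rangle=\langle X_m\rangle=0$ and $\langle X_0X_m\rangle^2\ge3/4$. Purity and Pinsker's inequality give

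$$
I(A:C|B)=I(A:C)\ge\tfrac12\|\psi_{AC}-\psi_A\otimes\psi_C\|_1^2\ge\tfrac38 .
$$

**Rigidity.** For each run of inactive qubits, add the projector $1-|0\cdots0\rangle\langle0\cdots0|$ to $H$. The resulting Hamiltonian $H'$ has unique ground state $\psi$ and gap at least $1/(40N)$. It has at most $3N$ terms, each of norm at most one and supported within $l$ consecutive sites. Consequently,

$$
\frac{1-\langle\psi|\sigma|\psi\rangle}{40N}\le\operatorname{tr}H'\big(\sigma-|\psi\rangle\langle\psi|\big)\le3N\,\delta_l(\psi,\sigma).
$$

Using $N\le4n/l$ gives Eq. (2). $\square$

Since $\|\sigma-\psi\|_1^2\le4(1-\langle\psi|\sigma|\psi\rangle)$, any partner at trace-norm distance $c_1$ has $\delta_l\ge c_1^2(l/n)^2/7680$. This matches Corollary 4 up to a constant factor.

## Appendix D: Certifying the charge near the parity distribution

Consider sites $0,\dots,n$. Each carries a pointer register with basis $\{\mathsf L,0,1,\mathsf R\}$, and each site $j\ge1$ also carries a data qubit $z_j$. For a bit $s$, write $|j,s\rangle=|\mathsf L^j\,s\,\mathsf R^{n-j}\rangle$. Let $s_j=z_1\oplus\dots\oplus z_j$, with $s_0=0$.

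For $0<\nu\le1/2$, set $a_0=\sqrt{1-\nu}$ and $a_j=\sqrt{\nu/n}$ for $j\ge1$. Define

$$
|\varphi_z\rangle=\sum_{j=0}^na_j|j,s_j\rangle,\qquad\rho=2^{1-n}\sum_{z\text{ even}}|z\rangle\langle z|\otimes|\varphi_z\rangle\langle\varphi_z| .
$$

Let $\pi$ be the uniform mixture of even strings, and let $\Pi_{\rm odd}$ project the data onto odd parity.

**Theorem 7.** *The state $\rho$ satisfies $\|\rho-\pi\otimes|0,0\rangle\langle0,0|\|_1=2\sqrt\nu$. Every state $\sigma$ satisfies*

$$
\operatorname{tr}\sigma\Pi_{\rm odd}\le\frac{24n^3}{\nu}\,\delta_2(\rho,\sigma).
$$

*Proof.* The first claim follows from $\langle0,0|\varphi_z\rangle=\sqrt{1-\nu}$. For the second, let $H$ be the sum of the following $2n+4$ projectors.

- On each bond, the projector onto pointer pairs other than $\mathsf{LL}$, $\mathsf Ls$, $s\mathsf R$ and $\mathsf{RR}$, where $s\in\{0,1\}$.
- The projectors onto $\mathsf R$ at site $0$ and onto $\mathsf L$ at site $n$.
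- On each bond $(j-1,j)$, controlled on $z_j$, the projector onto the span of the two vectors $a_j|s\rangle|\mathsf R\rangle-a_{j-1}|\mathsf L\rangle|s\oplus z_j\rangle$.
- The projectors onto the symbol $1$ at site $0$ and at site $n$.

Each term annihilates $\rho$. Each also preserves the data string and the span of the states $|j,s\rangle$. On the orthogonal complement of that span, the first two groups of terms give $H\ge1$.

Fix an odd string $z$. The span splits into two invariant subspaces, with bases $\{|j,s_j\oplus c\rangle\}_j$ for $c=0,1$. Each has the symbol $1$ at one endpoint $j_*\in\{0,n\}$. A unit vector $\sum_ja_j\chi_j|j,s_j\oplus c\rangle$ therefore has energy

$$
\sum_{j=1}^n\frac{a_{j-1}^2a_j^2}{a_{j-1}^2+a_j^2}|\chi_j-\chi_{j-1}|^2+a_{j_*}^2|\chi_{j_*}|^2\ \ge\ \frac\nu{2n}\cdot\frac{\max_j|\chi_j|^2}{n+1}\ \ge\ \frac{\nu}{2n(n+1)} .
$$

The first inequality uses that every coefficient is at least $\nu/(2n)$, followed by Cauchy–Schwarz. The second uses $\sum_ja_j^2|\chi_j|^2=\sum_ja_j^2=1$.

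Thus $H\ge\frac{\nu}{2n(n+1)}\Pi_{\rm odd}$, while $\operatorname{tr}H\sigma\le(2n+4)\,\delta_2(\rho,\sigma)$. The claim follows from $2n(n+1)(2n+4)\le24n^3$. $\square$

The main text uses $\nu=1/n$.
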